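# Worst-Case Savings for the Same-Decision Probability as a Stopping Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Same-Decision Probability (SDP)* has been proposed as a criterion for deciding when to stop making observations. We ask how many observations this criterion is guaranteed to save. We consider a binary hypothesis and $n$ observable variables with a positive joint distribution, and we stop once the decision based on all $n$ variables can be predicted with confidence $1-\delta$. For Naive Bayes networks with $n\ge 1/\delta$, we show that the worst-case expected saving is $\Theta(\delta n\log(1/\delta))$, and that a random order of observation achieves it for every prior and threshold. For binary sensors in a suitable order, it is $\Theta(\sqrt\delta\,n)$. For symmetric binary sensors and threshold $1/2$, it is asymptotic to $n/(2\ln(1/\delta))$ as $n\to\infty$ and then $\delta\to0$. If only the overall probability of a wrong prediction must be at most $\delta$, the worst case for arbitrary sensors improves to $\Theta(\sqrt\delta\,n)$. Finally, the bounds for arbitrary sensors extend to all networks of constrained width at most $\omega$, with no loss depending on $\omega$, once $n\ge 32(\omega+1)/\delta$.

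## 1. Introduction

In diagnosis, testing and classification, a decision is often made by comparing the posterior probability of a hypothesis with a threshold. Each observation has a price, so a decision maker would like to stop as soon as the remaining observations are unlikely to matter. The *Same-Decision Probability (SDP)* of Darwiche and Choi (2010) is the probability that those observations would leave the decision unchanged.

Chen, Choi, and Darwiche (2014) proposed the SDP as a stopping criterion. Their examples show that it can detect when further observations are useless, even where the margin to the threshold cannot. They also gave an exact algorithm for the SDP, first for Naive Bayes networks and then for arbitrary networks. Examples, however, do not tell us whether the criterion can be relied upon to stop early. *How many observations is it guaranteed to save?*

In this paper, we answer this question up to constant factors. We consider *safe* strategies, which stop only when the SDP predicts the fully informed decision with confidence $1-\delta$. We also consider *accurate* strategies, which need only be right with overall probability $1-\delta$. Table 1 shows our results for Naive Bayes networks. Each entry combines a guarantee for every network in the class with a network on which no strategy, however adaptive, does essentially better.

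| Sensors | Safe strategies | Accurate strategies |
|---|---|---|
| arbitrary | $\Theta(\delta\log(1/\delta))$ | $\Theta(\sqrt\delta)$ |
| binary | $\Theta(\sqrt\delta)$ | $\Theta(\sqrt\delta)$ |
| symmetric binary, threshold $1/2$ | $\dfrac{1+o(1)}{2\ln(1/\delta)}$ | $\dfrac{1+o(1)}{2\ln(1/\delta)}$ |

Table 1: Worst-case expected fraction of the $n$ sensors left unobserved. The first two rows hold for every threshold and $n\ge1/\delta$. In the last row, $n\to\infty$ and then $\delta\to0$.

Notably, the first two rows do not depend on the prior or on the strengths of the sensors. Moreover, a majority vote of weak sensors is far from the worst case. The worst case for safe strategies is a *lexicographic* network, in which the strongest reading overrules all others.

We review related work in Section 2 and define the stopping criterion in Section 3, where we also show that it must be two-sided. We treat Naive Bayes networks in Section 4 and arbitrary networks in Section 5. We conclude in Section 6.

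## 2. Related Work

We first fix notation, and then review earlier work on stopping early and on sums of independent variables.

### 2.1 Notation

Variables are written in upper case and their values in lower case, with bold letters for sets. The hypothesis variable $D$ has values $d$ and $\overline d$. The variables available for observation are $\mathbf H=\{H_1,\dots,H_n\}$, each with finitely many values. Any initial evidence is absorbed into the distribution $Pr$. Throughout, we assume that $Pr(d,\mathbf h)>0$ and $Pr(\overline d,\mathbf h)>0$ for all $\mathbf h$, and that $0<\delta<1/2$.

Logarithms are natural, and $\sigma(x)=1/(1+e^{-x})$. The threshold is $T\in(0,1)$, and $\lambda=\ln\frac T{1-T}$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

In a Naive Bayes network, the $H_i$ are independent given $D$, and we call them *sensors*. A reading $h_i$ adds its *weight* $\ln\frac{Pr(h_i\mid d)}{Pr(h_i\mid\overline d)}$ to the log-odds of $d$. The *range* of a sensor is its largest weight minus its smallest weight.

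### 2.2 Stopping Early

Computing the SDP is $\mathrm{PP}^{\mathrm{PP}}$-complete (Choi, Xue, & Darwiche, 2012). Later work developed algorithms for selecting observations by their expected SDP (Chen, Choi, & Darwiche, 2015; Choi, Darwiche, & Van den Broeck, 2017). Here we count observations, and do not charge for computation.

In statistics, stopping a test once its outcome is nearly certain is called *stochastic curtailment* (Lan, Simon, & Halperin, 1982). Its Bayesian form, predictive power (Spiegelhalter, Freedman, & Blackburn, 1986), is essentially the criterion that we study. Savings have been analyzed for particular tests (Herrmann & Szatrowski, 1980), and for linear predictors with bounded terms and positive drift (Pelossof & Ying, 2012). Kalman and Moscovich (2026) compute optimized stopping rules for majority votes. Deshpande, Hellerstein, and Kletenik (2014) approximate the cheapest strategy for evaluating a given threshold function without error. We know of no earlier bound on the savings that holds for all Naive Bayes networks.

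### 2.3 Noise Stability and Concentration Functions

The closest general result is due to Peres (2004): flipping each input of a weighted majority of unbiased bits with probability $s$ changes its value with probability at most $2\sqrt s$. Blais, O'Donnell, and Wimmer (2010) extended this bound, up to a constant, to arbitrary product distributions. For such distributions, it implies that an $\Omega(\delta^2)$ fraction of the inputs can be dropped at error $\delta$. Majority shows that this order is optimal for a set fixed in advance. Our guarantees are $\delta\log(1/\delta)$ and $\sqrt\delta$, and they hold for the mixture distribution of a Naive Bayes network.

We borrow the use of random blocks from Peres. We borrow the pairing of low and high quantiles from the proof of the Kolmogorov–Rogozin inequality (Rogozin, 1961; Petrov, 1975). That argument needs independent summands, and we adapt it to observations that are dependent through $D$.

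## 3. The SDP as a Stopping Criterion

The *full decision* $F$ is $1$ if $Pr(d\mid\mathbf h)\ge T$, and $0$ otherwise. For an instantiation $\mathbf q$ of some of the variables $\mathbf H$, let

$$\varphi(\mathbf q)=Pr(F=1\mid\mathbf q).$$

The SDP at $\mathbf q$ is $\varphi(\mathbf q)$ if $Pr(d\mid\mathbf q)\ge T$, and $1-\varphi(\mathbf q)$ otherwise. One may be tempted to stop only when the SDP is at least $1-\delta$. The following example shows that this one-sided rule has no guarantee at all.

The *alarm network* has $n$ binary sensors with $Pr(+\mid d)=2\kappa$ and $Pr(+\mid\overline d)=\kappa$, where $2n\kappa<1$. A negative reading has weight $-b$, where $b=\ln\frac{1-\kappa}{1-2\kappa}>0$. The prior log-odds is $\lambda+(n-\frac12)b$. Hence, $F=1$ exactly when some reading is positive.

Suppose that $\kappa$ is tiny. With probability at least $1-2n\kappa$, all readings are negative. The log-odds then stays above $\lambda$ until the last observation, and the SDP stays at most $2n\kappa$. The one-sided rule observes every sensor, although the outcome was nearly certain from the start. A very low SDP should thus also be a reason to stop, and to adopt the opposite decision.

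**Definition 1.** *An instantiation $\mathbf q$ is **$\delta$-settled** if $\varphi(\mathbf q)\le\delta$ or $\varphi(\mathbf q)\ge1-\delta$. The **SDP rule** stops at the first $\delta$-settled instantiation and announces the likelier value of $F$.*

**Definition 2.** *A **strategy** observes variables one at a time, possibly adaptively and at random, and then announces a value for $F$. Its **saving** is the expected number of variables left unobserved. It is **$\delta$-safe** if it stops only at $\delta$-settled instantiations and announces the likelier value. It is **$\delta$-accurate** if its announcement is wrong with probability at most $\delta$.*

Every $\delta$-safe strategy is $\delta$-accurate. For any way of ordering the observations, the SDP rule is the $\delta$-safe strategy with the largest saving.

## 4. Savings in Naive Bayes Networks

We start with arbitrary sensors, and then show how the guarantee improves for binary sensors.

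### 4.1 Arbitrary Sensors

Let $B$ be a set of unobserved sensors, and let $Y$ be their total weight. When the current log-odds is $x$, the distribution of $Y$ is

$$P^B_x=\sigma(x)\,Pr(Y\mid d)+\sigma(-x)\,Pr(Y\mid\overline d).$$

Since $Pr(Y=y\mid d)=e^yPr(Y=y\mid\overline d)$, the first component stochastically dominates the second. Hence, $P_x^B$ is stochastically nondecreasing in $x$. For $0<u<1$, define the quantile

$$Y_B(x,u)=\min\{y:P^B_x(Y\le y)\ge u\}.$$

It is nondecreasing in both arguments. Therefore,

$$\big(x+Y_B(x,u)\big)-\big(x'+Y_B(x',u)\big)\ \ge\ x-x'\qquad\text{for }x\ge x'.\tag{1}$$

That is, if two runs of observations are driven by the same quantiles, then the gap between their log-odds never shrinks.

Suppose now that $B$ consists of all the sensors that remain. The log-odds values that are not settled form the set

$$I_B=\{x:\ \delta<P^B_x(x+Y\ge\lambda)<1-\delta\}.$$

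We say that $x$ is *near* $I_B$ if there are $\alpha_0,\beta_0\in I_B$ with $\sigma(x)\ge\sigma(\alpha_0)/2$ and $\sigma(-x)\ge\sigma(-\beta_0)/2$. Otherwise, $x$ is *far* from $I_B$. We define the *spread* of $B$ at $x$ as

$$W_B(x)=Y_B(x,1-\delta/2)-Y_B(x,\delta/2).$$

**Lemma 1.** *If $x$ is near $I_B$, then $W_B(x)>\beta-\alpha$ for all $\alpha,\beta\in I_B$.*

*Proof.* Let $\alpha'=\min\{\alpha,\alpha_0\}\in I_B$, so that $\sigma(x)\ge\sigma(\alpha')/2$. Then

$$P^B_x(Y\ge\lambda-\alpha)\ \ge\ P^B_x(Y\ge\lambda-\alpha')\ \ge\ \tfrac12P^B_{\alpha'}(Y\ge\lambda-\alpha')\ >\ \delta/2.$$

For $x\ge\alpha'$, the middle inequality follows from stochastic monotonicity. For $x<\alpha'$, it holds because each mixture coefficient of $P_x^B$ is at least half of the corresponding coefficient of $P^B_{\alpha'}$. Thus $Y_B(x,1-\delta/2)\ge\lambda-\alpha$.

In the same way, $\beta'=\max\{\beta,\beta_0\}$ gives $P^B_x(Y<\lambda-\beta)>\delta/2$. Thus $Y_B(x,\delta/2)<\lambda-\beta$. Subtracting proves the claim. □

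We now come to the main observation. The last $r$ sensors can keep the decision open only over a region narrower than their own spread. In a random order, each earlier block of $r$ sensors has at least an even chance of having that much spread. An extreme outcome in such a block then has at least an even chance of carrying the log-odds out of the region.

**Lemma 2.** *Let the sensors be observed in a uniformly random order. Let $1\le r\le n$ and $m=\lfloor n/r\rfloor$. The first $n-r$ observations are $\delta$-settled with probability at least $\frac14\big(1-(1-\delta)^{m-1}\big)$.*

*Proof.* Cut the order into consecutive blocks $B_0,B_1,\dots,B_m$, where $B_0$ has $n-mr$ sensors and the others have $r$ each. Let $u_0,\dots,u_{m-1}$ be uniform on $(0,1)$, independent of each other and of the order. Starting from the prior log-odds $x_0$, set

$$x_{k+1}=x_k+Y_{B_k}(x_k,u_k).$$

Given the order, this process has the same distribution as the log-odds just before each block. In particular, $\sigma(x_k)$ is a martingale. We must bound from below the probability that $x_m\notin I$, where $I=I_{B_m}$.

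Call $u_k$ *extreme* if $u_k\le\delta/2$ or $u_k\ge1-\delta/2$. For $1\le k\le m-1$, let $E_k$ be the event that $u_k$ is the first extreme value among $u_1,\dots,u_k$ and that

$$W_{B_k}(x_k)\ge W_{B_m}(x_k).\tag{2}$$

Given $B_0,\dots,B_{k-1}$ and $u_0,\dots,u_{k}$, the value $x_k$ is fixed, and the blocks $B_k$ and $B_m$ are exchangeable. So (2) has conditional probability at least $1/2$, and $Pr(E_k)\ge\frac12\delta(1-\delta)^{k-1}$. The events $E_k$ are disjoint.

Let $\tau$ be the least $k\in\{1,\dots,m-1\}$ such that $x_k$ is far from $I$ or $E_k$ occurs. Such an index exists with probability at least $\frac12(1-(1-\delta)^{m-1})$. It remains to show that, given $\tau=k$, we have $x_m\in I$ with probability at most $1/2$. Condition on the order and on $u_0,\dots,u_{k-1}$, with no index below $k$ qualifying.

Suppose that $x_k$ is far from $I$. Then $\tau=k$, whatever the remaining $u_j$ are. Either $\sigma(\alpha)>2\sigma(x_k)$ for all $\alpha\in I$, or $\sigma(-\beta)>2\sigma(-x_k)$ for all $\beta\in I$. Markov's inequality, applied to $\sigma(x_m)$ or to $\sigma(-x_m)$, gives the bound $1/2$.

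Suppose that $x_k$ is near $I$. Then $\tau=k$ exactly when $E_k$ occurs, and this depends on $u_k$ only through whether $u_k$ is extreme. Pair each run in $E_k$ with the run obtained by replacing $u_k$ with $1-u_k$. This pairing preserves probability. The two values of $x_{k+1}$ differ by at least $W_{B_k}(x_k)\ge W_{B_m}(x_k)$. By (1), so do the two values of $x_m$. By Lemma 1, at most one of them lies in $I$. □

**Theorem 1.** *Let $n\ge2$ and $M=\min\{n,1/\delta\}$. In every Naive Bayes network with $n$ sensors, and for every threshold, the SDP rule with a uniformly random order saves at least*

$$\frac{\delta n}{12}\ln\Big(1+\frac M6\Big).$$

*Proof.* The saving is the sum over $r\ge 1$ of the probability that at least $r$ sensors are left unobserved. For $r\le n/2$, we have $\lfloor n/r\rfloor-1\ge n/(3r)$. We also have $1-(1-\delta)^k\ge\delta k/(1+\delta k)$. By Lemma 2, the saving is at least

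$$\frac14\sum_{r=1}^{\lfloor n/2\rfloor}\frac{\delta n}{3r+\delta n}\ \ge\ \frac14\int_1^{(n+1)/2}\frac{\delta n\,dt}{3t+\delta n}\ =\ \frac{\delta n}{12}\ln\Big(1+\frac{3(n-1)}{2(3+\delta n)}\Big).$$

Finally, $n-1\ge n/2$ and $3+\delta n\le4n/M$, so the last fraction is at least $3M/16>M/6$. □

We next show that this bound is tight. Our network decides by its strongest reading, much like the lexicographic rules of Gigerenzer and Goldstein (1996). The difference is that one cannot know in advance which sensor will give that reading.

**Theorem 2.** *For all $n\ge2$, $\delta$ and $T$, there is a Naive Bayes network with $n$ sensors on which every $\delta$-safe strategy saves at most $2\delta n(1+\ln M)$, where $M=\min\{n,1/\delta\}$.*

*Proof.* Fix a small $\varepsilon>0$ and an integer $N\ge n^2/\varepsilon$. Choose $\eta>0$ with $\sigma(-\eta n^N)\ge(1-\varepsilon)/2$. Each sensor reports a *level* $j\in\{1,\dots,N\}$ and a *sign* $s=\pm1$, with

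$$Pr(j,s\mid d)=\sigma(s\eta n^j)/N,\qquad Pr(j,s\mid\overline d)=\sigma(-s\eta n^j)/N.$$

The weight of this reading is $s\eta n^j$. Let $Pr(d)=T$, so that $F=1$ exactly when the total weight is nonnegative. If one sensor has a higher level than all others, then its sign determines $F$. The levels are independent and uniform, also given $D$. Each sign of a sensor has probability at least $(1-\varepsilon)/2$, given $D$, all levels and all other signs.

Suppose that $r$ sensors remain, and that the highest level seen is $vN$, with $v=0$ at the start. With probability at least $1-v^r-\varepsilon$, the remaining levels are distinct and one of them exceeds $vN$. Hence,

$$\min\{\varphi,1-\varphi\}\ \ge\ \tfrac12(1-\varepsilon)(1-v^r-\varepsilon).$$

A safe strategy can thus stop only when $v^r\ge1-\gamma$, where $\gamma=\varepsilon+2\delta/(1-\varepsilon)<1$.

Let the strategy keep observing after it stops. The quantity $v^r$ never decreases. So if the strategy leaves at least $r$ sensors unobserved, then $v\ge\theta=(1-\gamma)^{1/r}$ after $n-r$ observations. The observed levels are independent and uniform in any order of observation. This event therefore has probability at most $1-\theta^{n-r}+n/N$.

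Summing over $r$, we obtain a bound on the saving that tends, as $\varepsilon\to0$, to

$$\sum_{r=1}^{n-1}\Big(1-(1-2\delta)^{(n-r)/r}\Big)\ <\ \sum_{r=1}^n\min\Big\{1,\frac{2\delta n}r\Big\}.$$

The right side is at most $2\delta n(1+\ln n)$. By comparison with an integral, it is also at most $2\delta n(1+\ln\frac1{2\delta})$. A sufficiently small $\varepsilon$ proves the theorem. □

### 4.2 Controlling Only the Overall Error

A safe strategy offers confidence $1-\delta$ in every case in which it stops. This has a substantial price. If only the overall error matters, then a single look at the SDP, halfway through and at a more lenient level, gives a better guarantee.

**Theorem 3.** *Let $n\ge2$, and fix $\delta$ and $T$. Every Naive Bayes network with $n$ sensors has a $\delta$-accurate strategy that saves at least $\sqrt\delta\,n/24$. There is such a network, with binary sensors, on which every $\delta$-accurate strategy saves at most $8\sqrt\delta\,n$.*

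*Proof.* Let $\gamma=\sqrt\delta/2$ and $r=\lfloor n/2\rfloor\ge n/3$. Observe $n-r$ random sensors. By Lemma 2, they are $\gamma$-settled with some probability $\pi\ge\gamma/4$. If they are, then stop with probability $\gamma/(4\pi)$ and announce the likelier value. In all other cases, observe everything. This strategy errs with probability at most $\gamma^2/4\le\delta$, and it saves $r\gamma/4\ge\sqrt\delta\,n/24$.

For the second claim, take the alarm network with $\kappa=\sqrt\delta/(2n)$. Fix the random choices of a strategy, and let $R$ be the number of sensors that it skips when all readings are negative.

If it then announces $1$, it errs with probability at least $1-\sqrt\delta$. If it announces $0$, it errs whenever exactly one sensor is positive and that sensor is among the $R$ skipped ones. In both cases, the error is at least $R\kappa(1-\sqrt\delta)$. Averaging over the random choices gives

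$$\mathbb E[R]\le\frac{2\sqrt\delta\,n}{1-\sqrt\delta}\le7\sqrt\delta\,n.$$

Some reading is positive with probability at most $\sqrt\delta$, and this contributes at most $\sqrt\delta\,n$ more to the saving. □

### 4.3 Binary Sensors

The network of Theorem 2 needs sensors with many values. With binary sensors, the worst case for safe strategies is of the same order as for accurate ones.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every Naive Bayes network with $n$ binary sensors and every threshold, the SDP rule with a suitable adaptive, randomized order saves at least $c\sqrt\delta\,n-1$.*

The proof is in Appendix A. The matching upper bound is given by Theorem 3. For $n\ge1/\delta$, the term $-1$ can be dropped by decreasing $c$: it is negligible for small $\delta$, and Theorem 1 covers the other values of $\delta$.

### 4.4 Symmetric Binary Sensors

A binary sensor is *symmetric* if $Pr(+\mid d)=Pr(-\mid\overline d)$, so that its weights are $\pm w$ for some $w\ge 0$. Chen et al. (2014) order sensors by decreasing range in order to prune their search tree. For symmetric sensors and $T=1/2$, this order also attains the best possible worst-case saving, asymptotically and including the leading constant. The proof uses a classical square-root stopping boundary.

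**Theorem 5.** *Let $T=1/2$ and $z=\sqrt{2\ln(2/\delta)}$. In every Naive Bayes network with $n$ symmetric binary sensors, observing by decreasing range until the SDP is at least $1-\delta$ saves at least*

$$\frac n{(z+1)^2+1}-1.$$

*Conversely, there is a sequence of such networks on which the largest saving $A_n(\delta)$ of a $\delta$-accurate strategy satisfies*

$$\limsup_{n\to\infty}\frac{A_n(\delta)}n\le\frac{1+o(1)}{2\ln(1/\delta)}\qquad\text{as }\delta\to0.$$

*Proof.* Let the weights be $\pm w_i$, with $w_1\ge\dots\ge w_n$. Let $x_t$ be the log-odds after $t$ observations, and let $V_t=\sum_{i>t}w_i^2$.

We first show that the SDP is at least $1-\delta$ whenever $x_t^2\ge z^2V_t$. This is clear if $V_t=0$. Otherwise, write $x=x_t$ and $V=V_t$, and assume by symmetry that $x>0$. Let $Y$ be the remaining weight. When $x+Y\le0$, the final posterior of $\overline d$ is at least $1/2$. This event therefore has probability at most

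$$2\sigma(-x)\,Pr(Y\le-x\mid\overline d)\ \le\ 2e^{-x}\exp\Big(-\frac{\max\{x-V/2,0\}^2}{2V}\Big)\ \le\ 2e^{-x^2/(2V)}\ \le\ \delta.$$

The first step uses Hoeffding's (1963) inequality and $\mathbb E[Y\mid\overline d]=-\sum_{i>t}w_i\tanh(w_i/2)\ge-V/2$.

Given the past, the next weight has mean $w_{t+1}\tanh(w_{t+1}/2)\tanh(x_t/2)$, whose product with $x_t$ is nonnegative. So $x_t^2+V_t$ is a submartingale. Let $\tau\le n$ be the first $t$ with $x_t^2\ge z^2V_t$. If $\tau=0$, every sensor is saved. Otherwise, $V_0>0$ and

$$|x_\tau|\le z\sqrt{V_{\tau-1}}+w_\tau\le(z+1)\sqrt{V_{\tau-1}}.$$

Since the weights decrease, $V_\tau\le V_{\tau-1}\le V_0(n-\tau+1)/n$. Optional stopping now gives

$$V_0\ \le\ \mathbb E[x_\tau^2+V_\tau]\ \le\ \big((z+1)^2+1\big)\,V_0\,\frac{\mathbb E[n-\tau]+1}n,$$

which proves the first claim.

For the converse, take a uniform prior and $n\ge2$ identical sensors, with readings $\pm1$. Make their weight positive but so small that every $\mathbf h$ has probability within a factor $1\pm1/n$ of $2^{-n}$. Then $F$ is a majority vote. It suffices to bound the saving under the uniform distribution, for strategies with error at most $2\delta$.

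Let $R$ be the number of skipped sensors, and let $S$ be the sum of the observed readings. Then $\mathbb E[S^2]=\mathbb E[n-R]\le n$. For small $\delta$, put $\delta'=\delta\ln^2(1/\delta)$, and let $y$ be the point where the standard normal tail equals $2\delta'$. Then $y^2=(2+o(1))\ln(1/\delta)$.

By the central limit theorem, there is $R_0=R_0(\delta)$ such that either announcement errs with conditional probability at least $\delta'$ when $R\ge R_0$ and $S^2\le y^2R$. This event thus has probability at most $2\delta/\delta'$. Outside of it, $R\le R_0+S^2/y^2$. Hence,

$$\mathbb E[R]\le R_0+\frac n{y^2}+\frac{2n}{\ln^2(1/\delta)}.\qquad\square$$

## 5. Savings in Arbitrary Networks

Some structure is needed for any guarantee. Let the $H_i$ be independent fair bits, let a chain of hidden variables compute their parity, and let $D$ be a noisy copy of that parity. With $T=1/2$, we have $\varphi=1/2$ until the last observation. A safe strategy saves nothing, even though the network is a polytree of treewidth $2$.

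A useful parameter is instead the one that appears in the running time of the algorithm of Chen et al. (2014). A network has *constrained width* at most $\omega$ if, after instantiating $D$ and the evidence, it has an elimination order of width at most $\omega$ that eliminates the variables outside $\mathbf H$ first. In that case, there is a graph on $\mathbf H$ of treewidth at most $\omega$ such that $Pr(\mathbf H\mid d)$ and $Pr(\mathbf H\mid\overline d)$ both factor over its cliques.

**Theorem 6.** *Let $n\ge32(\omega+1)$ and $M=\min\{n/(\omega+1),1/\delta\}$, and fix $T$. Over all networks of constrained width at most $\omega$ with $|\mathbf H|=n$, the worst-case saving of the best $\delta$-safe strategy is $\Theta(\delta n\log M)$. The worst-case saving of the best $\delta$-accurate strategy is $\Theta(\sqrt\delta\,n)$.*

*Proof.* Let $b=4(\omega+1)$. We first apply a standard separator argument to the graph on $\mathbf H$. Root a tree decomposition. Repeatedly take a lowest node whose subtree contains more than $b$ remaining vertices, add its bag to the separator, and remove the vertices of its subtree from consideration. There are at most $n/b$ rounds. So the separator has at most $n/4$ vertices, and deleting it leaves components with at most $b$ vertices each.

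Pack these components greedily into bins of between $b$ and $2b$ vertices, leaving fewer than $b$ vertices over. Since $n\ge 8b$, the number of bins is

$$k\ \ge\ \frac{3n/4-b}{2b}\ \ge\ \frac n{4b}\ \ge\ 2.$$

Observe all variables outside the bins. Given these observations and $D$, the bins are independent. They thus form a Naive Bayes network with $k$ aggregate sensors, and each skipped bin saves at least $b$ variables. Since $bk\ge n/4$ and $\min\{k,1/\delta\}\ge\max\{2,M/16\}$, Theorems 1 and 3 give the two guarantees.

The alarm network has constrained width $0$, so the bound for accurate strategies is tight. For safe strategies, divide $\mathbf H$ into $k=\lceil n/(\omega+1)\rceil$ nonempty groups of at most $\omega+1$ variables. Take the network of Theorem 2 with $k$ sensors, and identify the values of a sensor with the integers modulo $2N$. Replace each sensor by a group whose variables are uniform, subject to their sum being the value of that sensor. Given $D$, the groups are independent, so the constrained width is at most $\omega$.

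Any proper subset of a group is uniform, and is independent of $D$, of all sensor values and of the other groups. A safe strategy can therefore be simulated by a safe strategy for the $k$ sensors, which observes a sensor only when its group is completed. By Theorem 2, the saving is at most

$$(\omega+1)\cdot2\delta k\,\big(1+\ln\min\{k,1/\delta\}\big)=O(\delta n\log M).\qquad\square$$

In particular, once $n\ge32(\omega+1)/\delta$, the worst-case savings are of the same order as in Naive Bayes networks.

## 6. Conclusion

We have determined, up to constant factors, how many observations the two-sided SDP rule is guaranteed to save for a binary hypothesis. In Naive Bayes networks with $n\ge1/\delta$, the worst-case fraction is of order $\delta\log(1/\delta)$, and it rises to order $\sqrt\delta$ if the sensors are binary or if only the overall error is controlled. The bounds for arbitrary sensors also hold in networks whose constrained width is small relative to $\delta n$.

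We have not determined the leading constant in Theorems 1 and 2. We also leave open the worst case for safe strategies when each sensor has at most $q$ values, for a fixed $q\ge3$, and the case of hypothesis variables with more than two values.

## Appendix A. Proof of Theorem 4

We use three tools. First, suppose that after some observations we guess $F$ on an event $A$, which is determined by those observations and our own random choices. At an unsettled instantiation, any guess is wrong with probability greater than $\delta$. Hence,

$$Pr(\text{settled})\ \ge\ Pr(A)-Pr(A\text{ and wrong guess})/\delta.\tag{3}$$

Second, let $\xi_i$ be independent and centered, with $|\xi_i|\le y/2$ and total variance $v$. Bennett's (1962) inequality implies

$$Pr\Big(\Big|\sum_i\xi_i\Big|\ge y\Big)\le2\,(2ev/y^2)^2.\tag{4}$$

Third, let $\mathcal C(X,\ell)$ be the largest probability that $X$ lies in a closed interval of length $\ell$. The Kolmogorov–Rogozin inequality (Rogozin, 1961; Petrov, 1975, Chapter III) states that there is an absolute constant $C_0\ge1$ such that, for independent $X_i$ and $0<\ell_i\le\ell$,

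$$\mathcal C\Big(\sum_iX_i,\ell\Big)\le C_0\,\ell\,\Big(\sum_i\ell_i^2\big(1-\mathcal C(X_i,\ell_i)\big)\Big)^{-1/2}.\tag{5}$$

*Proof of Theorem 4.* Let $K=(256C_0)^2$ and $s=\varepsilon\sqrt\delta$, where $\varepsilon\le1/4$ is a sufficiently small absolute constant. By taking $c$ small, we may assume that $sn$ exceeds any given constant. It suffices to save $\Omega(sn)$.

Let $a$ be a value of $D$ with $Pr(a)\ge1/2$. For each sensor $i$, call its less probable value given $a$ *rare*, breaking ties arbitrarily. Let $\theta_i\le1/2$ be the probability of this value given $a$, and let $\rho_i$ be the range of the sensor.

In each of the two cases below, we choose a group $G$ and first observe all sensors outside it. The posterior of $a$ has mean at least $1/2$, so it is then at least $1/4$ with probability at least $1/3$. We condition on any such outcome. What remains is a Naive Bayes network on $G$ with $Pr(a)\ge1/4$.

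**Case 1: at least $n/2$ sensors have $\theta_i\le K/n$.** Among these, let $G$ consist of at least $n/4$ sensors whose rare values all move the log-odds weakly in the same direction, relative to their other values. Since $1-\theta\ge4^{-\theta}$ for $0\le\theta\le1/2$, no rare value occurs in $G$ with probability at least $p=4^{-K-1}$. Let $f$ be the value of $F$ in that event.

Call a sensor *decisive* if $F\ne f$ when it alone takes its rare value. Since all rare values act in one direction, a rare value at a decisive sensor forces $F\neq f$, whatever the other readings are. Choose $G'\subseteq G$ with $g\ge n/8$ sensors that are either all decisive or all not decisive.

Observe $G\setminus G'$, and condition on seeing no rare value, which has probability at least $p$. Then observe $G'$ in a uniformly random order. Let $r=\lfloor sg\rfloor$, and let $A$ be the event that the first $g-r$ of these readings are not rare. We have $Pr(A)\ge p$. On $A$, we guess $f$.

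Suppose that no sensor of $G'$ is decisive. A wrong guess requires at least two rare values, all in the last $r$ positions. For any fixed readings, the random order produces this with probability at most $s^2=\varepsilon^2\delta$. By (3), we save at least $r(p-\varepsilon^2)=\Omega(sn)$.

Suppose that all sensors of $G'$ are decisive, and let $\pi$ be the probability that one of them is rare. If $\pi\le\sqrt\delta$, then a wrong guess has probability at most $\pi s\le\varepsilon\delta$, and (3) gives a saving of at least $r(p-\varepsilon)=\Omega(sn)$. If $\pi>\sqrt\delta$, then a rare value appears in the first $\lceil g/2\rceil$ positions with probability at least $\sqrt\delta/2$. It determines $F$, so we save at least $\lfloor g/2\rfloor\sqrt\delta/2=\Omega(sn)$.

**Case 2: at least $n/2$ sensors have $\theta_i>K/n$.** Let $G$ be the set of these sensors. Let $G_1$ consist of the $\lceil|G|/2\rceil$ sensors of $G$ with the largest ranges, and let $G_2=G\setminus G_1$. Let $\rho$ be the smallest range in $G_1$. If $\rho=0$, then the sensors of $G_2$ do not affect $F$ and can all be skipped. Otherwise, define $L>0$ and $t$ by

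$$L^2=\sum_{i\in G}\theta_i\min\{\rho_i,\rho\}^2,\qquad t=\frac L{32C_0}.$$

The sensors of $G_1$ give $L^2\ge K\rho^2/4$, so $\rho\le t/4\le L$.

Let $X$ be the final log-odds. Apply (5), given $a$, to the weights of the sensors in $G$ with positive range, taking $\ell_i=\min\{\rho_i,\rho\}/2$ and $\ell=4t$. This yields

$$Pr(|X-\lambda|\le2t\mid a)\le1/4.\tag{6}$$

For $i\in G_2$, let $z_i$ be the weight of sensor $i$ minus its mean given $a$, and let $Z=\sum_{i\in G_2}z_i^2$. Then $|z_i|\le\rho$ and $\mathbb E[Z\mid a]\le L^2$.

Form a set $B$ by including each sensor of $G_2$ independently with probability $s$, and observe $G\setminus B$. We compute an estimate $\hat X$ of $X$ by replacing each unobserved weight with its mean given $a$, and then adding $\frac s{1-s}\sum_{i\in G_2\setminus B}z_i$. Writing $[i\in B]$ for the indicator, we have

$$X-\hat X=\frac1{1-s}\sum_{i\in G_2}\big([i\in B]-s\big)z_i.$$

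Let $A$ be the event that $|\hat X-\lambda|>t$ and $\sum_{i\in G_2\setminus B}z_i^2\le4L^2$. On $A$, we guess $F=1$ exactly when $\hat X\ge\lambda$. A wrong guess requires $|X-\hat X|>t$.

Fix all readings, so that only $B$ is random. The next two bounds therefore hold under either value of $D$.

- If $Z\le8L^2$, apply (4) with $\xi_i=([i\in B]-s)z_i$, $y=t/2$ and $v\le8sL^2$. This gives $Pr(|X-\hat X|>t)\le C_1s^2$, for an absolute constant $C_1\ge32e^2$.
- If $Z>8L^2$, then $A$ requires $\sum_{i\in G_2}([i\in B]-s)z_i^2\ge Z/4$. Apply (4) with $\xi_i=([i\in B]-s)z_i^2$, $y=Z/4$ and $v\le s\rho^2Z\le sZ^2/8$. This gives $Pr(A)\le32e^2s^2\le C_1s^2$.

Hence, $Pr(A\text{ and wrong guess})\le C_1s^2=C_1\varepsilon^2\delta$.

By (6) and Markov's inequality, with probability at least $1/2$ given $a$, we have both $|X-\lambda|>2t$ and $Z\le4L^2$. For such readings, $A$ holds unless $|X-\hat X|>t$. Since $Pr(a)\ge1/4$, we get $Pr(A)\ge1/8-C_1s^2$. For small $\varepsilon$, (3) shows that the observations are settled with probability at least $1/10$.

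Finally, $sn$ is large, so Chebyshev's inequality gives $|B|\ge s|G_2|/2$ with probability at least $19/20$. The saving is thus at least $s|G_2|/40=\Omega(sn)$. □

## References

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, *57*, 33–45.

Blais, E., O'Donnell, R., & Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*, *80*, 273–294.

Chen, S., Choi, A., & Darwiche, A. (2014). Algorithms and applications for the Same-Decision Probability. *Journal of Artificial Intelligence Research*, *49*, 601–633.

Chen, S., Choi, A., & Darwiche, A. (2015). Value of information based on decision robustness. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*.

Choi, A., Xue, Y., & Darwiche, A. (2012). Same-Decision Probability: A confidence measure for threshold-based decisions. *International Journal of Approximate Reasoning*, *53*, 1415–1428.

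Choi, Y., Darwiche, A., & Van den Broeck, G. (2017). Optimal feature selection for decision robustness in Bayesian networks. In *Proceedings of the 26th International Joint Conference on Artificial Intelligence*.

Darwiche, A., & Choi, A. (2010). Same-Decision Probability: A confidence measure for threshold-based decisions under noisy sensors. In *Proceedings of the Fifth European Workshop on Probabilistic Graphical Models*, pp. 113–120.

Deshpande, A., Hellerstein, L., & Kletenik, D. (2014). Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*.

Gigerenzer, G., & Goldstein, D. G. (1996). Reasoning the fast and frugal way: Models of bounded rationality. *Psychological Review*, *103*, 650–669.

Herrmann, N., & Szatrowski, T. H. (1980). Expected sample size savings from curtailed procedures for the $t$-test and Hotelling's $T^2$. *Annals of Statistics*, *8*, 682–686.

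Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kalman, J., & Moscovich, A. (2026). Optimized sequential testing for binary ensemble classifiers. arXiv:2606.15237.

Lan, K. K. G., Simon, R., & Halperin, M. (1982). Stochastically curtailed tests in long-term clinical trials. *Sequential Analysis*, *1*, 207–219.

Pelossof, R., & Ying, Z. (2012). Focus of attention for linear predictors. arXiv:1212.6659.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications*, *6*, 97–99.

Spiegelhalter, D. J., Freedman, L. S., & Blackburn, P. R. (1986). Monitoring clinical trials: Conditional or predictive power? *Controlled Clinical Trials*, *7*, 8–17.
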